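\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An elementary proof of the Mikami--Feng theorem on a system of Schr\"odinger's functional equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mikami and Feng that their system of Schr\"odinger's functional equations has an essentially unique measurable solution, which yields the unique minimizers of the associated entropy problems. We obtain the solution as a limit of explicit monotone iterations, so it is measurable by construction. Convergence and uniqueness both come from one application of the Cauchy--Schwarz inequality. No existence, stability, or measurable selection theorem is used.
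\end{abstract}

\section{Introduction}\label{sec:1}

Write $\mathcal P(\R^n)$ for the Borel probability measures on $\R^n$, and $\mathcal A(P,Q)$ for the probability measures on a product space whose marginals are $P$ and $Q$. The relative entropy is
\[
H(\pi\parallel R):=\int\log\frac{d\pi}{dR}\,d\pi\quad\text{if }\pi\ll R,\qquad H(\pi\parallel R):=\infty\quad\text{otherwise}.
\]
The Knothe--Rosenblatt rearrangement \cite{K,R} couples two laws on $\R^d$ one coordinate at a time. Each step solves a Monge--Kantorovich problem while keeping the result of the earlier steps. T. Mikami and J. Feng \cite{MF} introduced a stochastic analog in which each step minimizes a relative entropy. Its first step is governed by the following classical result, which we quote only as background (see also \cite{B,F,GNB,L}).

\begin{theorem}[see \cite{J}, Theorem 3.2]\label{thm:J}
Let $P,Q$ be Borel probability measures on a $\sigma$-compact metric space $S$, and let $q\in C(S\times S;(0,\infty))$. There is exactly one product $\rho_1\otimes\rho_2$ of $\sigma$-finite measures such that $q(x,y)\rho_1(dx)\rho_2(dy)\in\mathcal A(P,Q)$.
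\end{theorem}

We now set up the system of \cite{MF}. Throughout, $1/\infty=0$, $1/0=\infty$, $0\cdot\infty=0$, and $s/t=s\cdot(1/t)$.

Let $k_0\ge2$, $d_1,\dots,d_{k_0}\ge1$, $n_i:=d_1+\dots+d_i$, and $d:=n_{k_0}$. The first $n$ coordinates of a vector $x$ are denoted by ${\bf x}_n$. Let $\mu,\nu\in\mathcal P(\R^d)$, and let $\mu_i,\nu_i$ be their marginals on the first $n_i$ coordinates. Suppose that $\nu$ has a density $f$, and let $p(x,y)$ be a transition density on $\R^d$. Integrating out the last $d-n_i$ coordinates of $y$ turns $f$ and $p$ into functions $f_i$ and $p_i$. It will be assumed that $p_i$ depends on $x$ only through ${\bf x}_{n_i}$. To cover $i=1$, we put $n_0:=0$ and $f_0=p_0:=1$, and regard $\R^0$ as a point of unit mass.

At the $i$th step the variables are
\[
x\in\R^{n_i},\qquad y=(w,z)\in\R^{n_{i-1}}\times\R^{d_i},
\]
and the conditional densities of $z$ are
\[
p_i(x,z|w):=\frac{p_i(x,(w,z))}{p_{i-1}({\bf x}_{n_{i-1}},w)},\qquad
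f_i(z|w):=\frac{f_i(w,z)}{f_{i-1}(w)}.
\]
Given the result $\pi_{i-1}\in\mathcal A(\mu_{i-1},\nu_{i-1})$ of the preceding step, define
\begin{align}
\sigma_i(dx\,dw)&:=\pi_{i-1}(d{\bf x}_{n_{i-1}}\,dw)\,\mu_i(dx_{n_{i-1}+1}\cdots dx_{n_i}|{\bf x}_{n_{i-1}}),\label{eq:sigma}\\
R_i(dx\,dw\,dz)&:=\sigma_i(dx\,dw)\,p_i(x,z|w)\,dz,
\end{align}
with $\sigma_1:=\mu_1$. Let $\mathcal A_i$ consist of the probability measures with $(x,w)$-marginal $\sigma_i$ and $(w,z)$-marginal $\nu_i$. Then $\mathcal A_i\subset\mathcal A(\mu_i,\nu_i)$. The $i$th variational problem is
\begin{equation}\label{eq:V}
V_i:=\inf\{H(\pi\parallel R_i):\pi\in\mathcal A_i\}.
\end{equation}
For a Borel function $h:\R^{n_i}\to[0,\infty)$, put
\[
\hat h(x,w):=\int h(w,z)p_i(x,z|w)\,dz,\qquad \pi^h:=\frac{h(w,z)}{\hat h(x,w)}\,R_i .
\]
The $i$th functional equation is
\begin{equation}\label{eq:FE}
\pi^h(\R^{n_i}\times dy)=f_i(y)\,dy .
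\end{equation}
A solution $h_i$ defines $\pi_i:=\pi^{h_i}$, which is the input of the next step.

The main theorem of \cite{MF} solves (\ref{eq:FE}) and identifies $\pi_i$ as the minimizer of (\ref{eq:V}). The proof there applies Theorem \ref{thm:J} for each $w$, and most of the work goes into making the resulting solutions measurable in $w$. This uses the stability theorem of \cite{M21}, Lusin's theorem, a selection lemma, and two mollification arguments. Minimality is then taken from \cite{RT}. A closely related result is \cite[Corollary 2.1]{M19}, where measurable dependence on the kernel and the marginals, for the strong topology on measures, is deduced from the theorems of Beurling \cite{B} and Jamison \cite{J}.

Our proof uses none of these results. We construct the solution for all $w$ at once, by integrations and sequential limits, and these operations preserve measurability. We need only basic integration theory and the continuity of a convex function in the interior of its domain.

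Several ingredients have earlier sources.
\begin{itemize}
\item Conditioning on $w$, and deriving continuity in $z$ from convexity, are ideas of \cite{MF}.
\item Lemma \ref{lem:CS} is a version of Beurling's square root estimate on compact spaces (\cite[section 7]{B}, as stated in \cite[Lemma 3.2]{M19}). What matters here is that its constant involves no upper bound on the kernel.
\item Monotone iteration for Schr\"odinger's equation goes back to Fortet \cite{F}, and exhaustion by compact sets to \cite{J}. Lemma \ref{lem:approx} adapts the iteration given on finite sets by Galichon, Kominers, and Weber \cite{GKW} for matching models with unmatched agents, such as that of \cite{CS}.
\item Lemma \ref{lem:ent} is Csisz\'ar's Pythagorean identity \cite{C}. We prove it by the truncation of Schachermayer and Teichmann \cite{ST}; see also \cite[section 2]{N}.
\end{itemize}

Section \ref{sec:2} contains the statements, section \ref{sec:3} three lemmas, and section \ref{sec:4} the remaining proofs.

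\section{Main result}\label{sec:2}

The hypotheses are those of \cite{MF}, with their conditions (A0, ii) and (A0, iii) merged.

\medskip\noindent
(A0) (i) $p(x,\cdot)$ is a probability density for each $x$. For $1\le i\le k_0$, $p_i$ depends on $x$ only through ${\bf x}_{n_i}$, and $p_i\in C(\R^{n_i}\times\R^{n_i};(0,\infty))$.

\noindent
(ii) For $1\le i\le k_0$, there is $\psi_i\in C(\R^{d_i})$ such that $z\mapsto\log p_i(x,(w,z))+\psi_i(z)$ is convex for all $x,w$.

\medskip\noindent
(A1) (i) $\nu(dy)=f(y)\,dy$.

\noindent
(ii) $f_1,\dots,f_{k_0}$ are continuous.

\medskip
Given Borel functions $h_j:\R^{n_j}\to[0,\infty)$, put $D_0:=1$ and
\begin{align}
D_i(x,y)&:=\prod_{j=1}^i\frac{h_j({\bf y}_{n_j})\,p_j({\bf x}_{n_j},{\bf y}_{n_j})}
{\int_{\R^{d_j}}h_j({\bf y}_{n_{j-1}},\zeta)\,p_j({\bf x}_{n_j},({\bf y}_{n_{j-1}},\zeta))\,d\zeta},\label{eq:D}\\
\alpha_{i,w}(dx)&:=\frac{D_{i-1}({\bf x}_{n_{i-1}},w)}{f_{i-1}(w)}\,\mu_i(dx),\qquad 0<f_{i-1}(w)<\infty .
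\end{align}
The conditional form of (\ref{eq:FE}) at $w$ is
\begin{equation}\label{eq:CFE}
f_i(z|w)=h(w,z)\int\frac{p_i(x,z|w)}{\hat h(x,w)}\,\alpha_{i,w}(dx),\qquad dz\text{-a.e.}
\end{equation}
This is Schr\"odinger's functional equation with a parameter, which we solve in the following general form.

\begin{proposition}\label{prop}
Let $W\subset\R^l$ be a Borel set and $q\in C(\R^l\times\R^m\times\R^n;(0,\infty))$. For $w\in W$, let $\alpha_w\in\mathcal P(\R^m)$, and let $g(w,\cdot):\R^n\to[0,\infty)$ be a probability density. Suppose that $g$ is Borel and that $w\mapsto\alpha_w(E)$ is Borel for every Borel set $E$. Then there is a Borel function $h:W\times\R^n\to[0,\infty)$ with the following properties for every $w\in W$.

\noindent
(i) $h(w,\cdot)$ solves
\begin{equation}\label{eq:SFE}
g(w,z)=h(w,z)\int\frac{q(w,x,z)}{\int q(w,x,\zeta)h(w,\zeta)\,d\zeta}\,\alpha_w(dx),\qquad dz\text{-a.e.}
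\end{equation}
(ii) Every Borel solution $\R^n\to[0,\infty)$ of (\ref{eq:SFE}) at $w$ is a.e.\ equal to a positive multiple of $h(w,\cdot)$.

\noindent
(iii) If $g(w,\cdot)$ is continuous, and there is $\psi\in C(\R^n)$ such that $\log q(w,x,\cdot)+\psi$ is convex for all $x$, then $h(w,\cdot)$ is continuous.
\end{proposition}

\begin{theorem}\label{thm}
Under (A0, i) and (A1, i), there are Borel functions $h_i:\R^{n_i}\to[0,\infty)$, $1\le i\le k_0$, with the following properties.

\noindent
(i) $h_i$ solves (\ref{eq:CFE}) for $\nu_{i-1}$-a.e.\ $w$, and solves (\ref{eq:FE}).

\noindent
(ii) Every solution of (\ref{eq:FE}) equals $c(w)h_i(w,z)$, $\nu_{i-1}(dw)dz$-a.e., for some Borel function $c:\R^{n_{i-1}}\to(0,\infty)$.

\noindent
(iii) $\pi_i(dx\,dy)=D_i(x,y)\,\mu_i(dx)\,dy$, and $\pi_i\in\mathcal A_i$.

\noindent
(iv) If $V_i<\infty$, then $\pi_i$ is the unique minimizer of (\ref{eq:V}).

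\noindent
(v) If (A0, ii) and (A1, ii) also hold, then $h_i(w,\cdot)\in C(\R^{d_i})$ for every $w\in\R^{n_{i-1}}$.
\end{theorem}

\begin{remark}
(i) Theorem \ref{thm} contains \cite[Theorem 2.1]{MF}, where all of (A0)--(A1) is assumed for every conclusion. Our $\pi_i$, $R_i$, $\mathcal A_i$, and $\alpha_{i,w}$ are written there as $\pi_{\mu_i,\nu_i}$, $\pi_{0,i}$, $\mathcal A(\mu_i,\nu_i;\pi_{\mu_{i-1},\nu_{i-1}})$, and $\pi_{\mu_{i-1},\nu_{i-1}}\otimes\mu_{i|i-1}(w,\cdot)$. Our equations (\ref{eq:FE}) and (\ref{eq:CFE}) are their (1.31) and (2.9).

\noindent
(ii) Changing $h$ on a $\nu_{i-1}(dw)dz$-null set does not affect (\ref{eq:FE}), so uniqueness can hold only up to such sets. For the same reason, allowing Lebesgue measurable solutions changes nothing.
\end{remark}

\section{Lemmas}\label{sec:3}

For the first two lemmas, let $W,\alpha_w,g$ be as in Proposition \ref{prop}, and let
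\[
\kappa:W\times\R^m\times\R^n\to[1,\infty)
\]
be Borel and bounded on bounded sets. We usually suppress $w$. Put $\beta(dz):=g(z)\,dz$ and, for nonnegative Borel functions $a(x)$ and $b(z)$,
\begin{gather*}
Kb(x):=\int\kappa(x,z)b(z)\,dz,\qquad K^*a(z):=\int\kappa(x,z)a(x)\,\alpha(dx),\\
\gamma[a,b](dx\,dz):=\kappa(x,z)a(x)b(z)\,\alpha(dx)\,dz .
\end{gather*}
The marginals of $\gamma[a,b]$ are $(aKb)\,\alpha$ and $(bK^*a)\,dz$. If $a$ and $b$ are Borel jointly with $w$, then so are $K^*a$ and $Kb$, by Tonelli's theorem for kernels. We write $\iint$ for integration against $\alpha(dx)\,dz$, and $B_r$ for the closed ball of radius $r$ about the origin.

The first lemma says that the marginals of $\gamma[a,b]$ control the product $ab$.

\begin{lemma}\label{lem:CS}
Fix $w$. Let $a,a',b,b'$ be finite and nonnegative, and suppose that $\gamma=\gamma[a,b]$ and $\gamma'=\gamma[a',b']$ have mass at most one. Let $\Delta$ be the sum of the total variation norms of the two marginals of $\gamma-\gamma'$. Then
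\[
\Bigl(\iint|ab-a'b'|\Bigr)^2\le2\Delta .
\]
\end{lemma}

\begin{proof}
Since $\kappa\ge1$, we have $\int a\,d\alpha\int b\,dz\le1$. Replacing $(a,b)$ by $(ta,b/t)$ for a suitable $t>0$, or by $(0,0)$ if $\gamma=0$, we may assume that both integrals are at most one. We do the same for $(a',b')$. Put
\[
F:=ab-a'b',\qquad S:=(a+a')(b+b'),\qquad \theta:=\frac{a-a'}{a+a'},\qquad\eta:=\frac{b-b'}{b+b'} .
\]
Then $\iint S\le4$, $|\theta(x)|\le1$, and $|\eta(z)|\le1$. Where $S=0$ we have $F=0$, and where $S>0$ we have $\theta+\eta=2F/S$. The Cauchy--Schwarz inequality and $\kappa\ge1$ give
\[
\Bigl(\iint|F|\Bigr)^2\le4\iint_{\{S>0\}}\kappa\,\frac{F^2}{S}
=2\int(\theta(x)+\eta(z))\,d(\gamma-\gamma')\le2\Delta .\qedhere
\]
\end{proof}

The second lemma provides explicit approximate solutions.

\begin{lemma}\label{lem:approx}
There are finite nonnegative Borel functions $a_N(w,x)$ and $b_N(w,z)$, $N\ge1$, such that for every $w\in W$ the marginals of $\gamma_N:=\gamma[a_N,b_N]$ are at most $\alpha$ and $\beta$, and the mass $M_N$ of $\gamma_N$ tends to one.
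\end{lemma}

\begin{proof}
Fix $N$. Starting from $b^0:=0$, define
\[
a^j:=\frac{1_{B_N}}{N^{-1}+Kb^j},\qquad b^{j+1}:=\frac{g\,1_{B_N}}{N^{-1}+K^*a^j},\qquad j\ge0 .
\]
Both operations reverse order, and $b^1\ge b^0$. Hence $a^j$ decreases and $b^j$ increases, to jointly Borel limits $a_N$ and $b_N$. Since $a^j\le N1_{B_N}$, $b^j\le Ng1_{B_N}$, and $\kappa$ is bounded on bounded sets, dominated convergence gives
\[
a_NKb_N=1_{B_N}-\frac{a_N}{N},\qquad b_NK^*a_N=g\,1_{B_N}-\frac{b_N}{N}.
\]
This proves the bounds on the marginals. Integrating, we get
\[
M_N=\alpha(B_N)-\frac1N\int a_N\,d\alpha=\beta(B_N)-\frac1N\int b_N\,dz .
\]
As $\kappa\ge1$, the product of these two integrals is at most $M_N\le1$, so one of them is at most one. Therefore $M_N\ge\min\{\alpha(B_N),\beta(B_N)\}-1/N\to1$.
\end{proof}

The third lemma is known (see section \ref{sec:1}). It assumes no integrability of $\log a$ or $\log b$.

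\begin{lemma}\label{lem:ent}
Let $R,\pi_*,\pi$ be probability measures on one measurable space, with $d\pi_*=ab\,dR$ for measurable functions $a,b$ with values in $[0,\infty]$. Suppose that each of $a$ and $b$ has the same law under $\pi$ as under $\pi_*$. If $H(\pi\parallel R)<\infty$, then
\[
H(\pi\parallel R)=H(\pi\parallel\pi_*)+H(\pi_*\parallel R).
\]
\end{lemma}

\begin{proof}
Both $a$ and $b$ lie in $(0,\infty)$ $\pi_*$-a.e., hence also $\pi$-a.e. Together with $\pi\ll R$, this gives $\pi\ll\pi_*$ and
\[
\ell:=\log a+\log b=\log\frac{d\pi}{dR}-\log\frac{d\pi}{d\pi_*},\qquad\pi\text{-a.e.}
\]
Since $t\log t\ge-1/e$, the negative part of $\log(dP/dQ)$ is $P$-integrable for any probability measures $P\ll Q$. Thus $\ell^+\in L^1(\pi)$, $\ell^-\in L^1(\pi_*)$, and
\begin{equation}\label{eq:ell}
\int\ell\,d\pi=H(\pi\parallel R)-H(\pi\parallel\pi_*),\qquad\int\ell\,d\pi_*=H(\pi_*\parallel R).
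\end{equation}
Let $\tau_N(t):=\max\{-N,\min\{t,N\}\}$ and $\ell_N:=\tau_N(\log a)+\tau_N(\log b)$. By hypothesis, $\int\ell_N\,d\pi=\int\ell_N\,d\pi_*$. Now $\ell_N$ is the signed length of the part of the segment from $-\log a$ to $\log b$ that lies in $[-N,N]$, so $\ell_N^\pm\uparrow\ell^\pm$. By monotone convergence, the two integrals in (\ref{eq:ell}) are equal, and hence finite.
\end{proof}

\section{Proof of main results}\label{sec:4}

The idea is that, by Lemma \ref{lem:CS}, the whole sequence of Lemma \ref{lem:approx} converges for every $w$. No subsequence has to be chosen, so the limit is Borel in $w$. The theorem then follows by induction.

\begin{proof}[Proof of Proposition \ref{prop}]
Let $u(w,z)$ stand for the integral against $\alpha_w$ in (\ref{eq:SFE}). We shall construct a Borel solution $h$ for which, in addition,
\begin{equation}\label{eq:version}
u>0\quad\text{and}\quad h=g/u\qquad\text{everywhere on }W\times\R^n .
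\end{equation}

\emph{Normalization.} Put
\begin{align*}
\omega(r)&:=1+\max\{1/q(w,x,z):|w|,|x|,|z|\le r\},\\
\kappa(w,x,z)&:=\omega(|w|)\,\omega(|x|)\,\omega(|z|)\,q(w,x,z).
\end{align*}
Then $\kappa\ge1$. Since $\omega$ is finite and nondecreasing, $\kappa$ is Borel and bounded on bounded sets. Replacing $(q,h)$ by $(\kappa,h/\omega(|z|))$ multiplies $u$ by $\omega(|z|)$, so it leaves (\ref{eq:SFE}) and (\ref{eq:version}) unchanged. It therefore suffices to prove (i), (ii), and (\ref{eq:version}) with $\kappa$ in place of $q$. In that case $u=K^*(1/Kh)$.

\emph{Convergence.} Fix $w$, and let $G_N:=a_Nb_N$ with $a_N,b_N$ from Lemma \ref{lem:approx}. The marginals of $\gamma_N$ differ from $\alpha$ and $\beta$ by $1-M_N$ in total variation norm. By Lemma \ref{lem:CS}, $(G_N)$ is a Cauchy sequence in $L^1(\alpha(dx)\,dz)$. Let $G$ be its limit, and put $\gamma:=\kappa G\,\alpha(dx)\,dz$.

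For bounded Borel sets $E$ we have $\gamma_N(E)\to\gamma(E)$. Hence the marginals of $\gamma$ are at most $\alpha$ and $\beta$, and
\[
\gamma(B_r\times B_r)=\lim_{N\to\infty}\gamma_N(B_r\times B_r)\ge1-\alpha(B_r^c)-\beta(B_r^c).
\]
Letting $r\to\infty$ shows that $\gamma$ has mass one, so $\gamma\in\mathcal A(\alpha,\beta)$.

In particular $\iint G>0$. For large $N$ we can thus write $G_N=\tilde a_N\tilde b_N$, where
\[
\tilde a_N:=\int G_N\,dz,\qquad\tilde b_N:=\frac{\int G_N\,d\alpha}{\iint G_N}.
\]
These factors converge in $L^1(\alpha)$ and $L^1(dz)$ to finite nonnegative functions $a$ and $b$. Therefore $G=ab$, and $\gamma=\gamma[a,b]\in\mathcal A(\alpha,\beta)$ means that
\begin{equation}\label{eq:system}
aKb=1\quad\alpha\text{-a.e.},\qquad bK^*a=g\quad dz\text{-a.e.}
\end{equation}

\emph{Measurability.} The functions $\tilde a_N$ are defined for all $N$ and are Borel in $(w,x)$. For every $(w,z)$,
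\[
K^*a(w,z)=\lim_{r\to\infty}\lim_{N\to\infty}\int_{B_r}\kappa(w,x,z)\,\tilde a_N(w,x)\,\alpha_w(dx).
\]
So $K^*a$ is Borel in $(w,z)$. It is positive, because $a>0$ $\alpha$-a.e. Hence
\[
h:=g/K^*a
\]
is a finite Borel function on $W\times\R^n$. For each $w$, (\ref{eq:system}) gives $h=b$ a.e.; where $K^*a=\infty$, both vanish a.e.\ because $g$ is finite. It follows that $1/Kh=1/Kb=a$ $\alpha$-a.e., and so $u=K^*a$ everywhere. This proves (\ref{eq:version}) and, by (\ref{eq:system}), also (i).

\emph{Uniqueness.} Let $h'$ be another solution at $w$. It is not a.e.\ zero, so $a':=1/Kh'$ is finite. The second marginal of $\gamma[a',h']$ is $\beta$. The first is at most $\alpha$ and has mass one, so it is $\alpha$. Lemma \ref{lem:CS} with $\Delta=0$ gives $a'h'=ab=ah$, $\alpha(dx)\,dz$-a.e. Fixing an $x$ for which $a(x)>0$ and this identity holds for a.e.\ $z$, we obtain (ii).

\emph{Continuity.} We return to the kernel $q$ and fix $w$ as in (iii). By its definition, $u(z)=\int q(x,z)\rho(dx)$ for a measure $\rho$. The functions $e^\psi q(x,\cdot)$ are convex, and hence so is $e^\psi u:\R^n\to(0,\infty]$.

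By (\ref{eq:SFE}) and (\ref{eq:version}), $u$ is finite a.e.\ on the open set $U:=\{g>0\}$. Every point of $U$ thus lies in a simplex at whose vertices $u$ is finite. By convexity, $e^\psi u$ is finite on $U$, and therefore continuous there. So $h=g/u$ is continuous on $U$.

If $z_0\notin U$, then $g(z)\to0$ as $z\to z_0$, while $\liminf_{z\to z_0}u(z)\ge u(z_0)>0$ by Fatou's lemma. Hence $h(z)\to0=h(z_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Suppose that $h_1,\dots,h_{i-1}$ have been constructed, so that
\[
\pi_{i-1}=D_{i-1}\,\mu_{i-1}(d{\bf x}_{n_{i-1}})\,dw\in\mathcal A(\mu_{i-1},\nu_{i-1}).
\]
For $i=1$ nothing is assumed. By (\ref{eq:sigma}), $\sigma_i=D_{i-1}\,\mu_i(dx)\,dw$, and its $w$-marginal is $\nu_{i-1}$. Hence the Borel set
\[
W:=\Bigl\{w:\ 0<f_{i-1}(w)=\int D_{i-1}({\bf x}_{n_{i-1}},w)\,\mu_i(dx)<\infty\Bigr\}
\]
has full $\nu_{i-1}$-measure. For $w\in W$, both $\alpha_{i,w}$ and $f_i(z|w)\,dz$ are probability measures, and
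\[
\sigma_i=\nu_{i-1}(dw)\,\alpha_{i,w}(dx),\qquad\nu_i=\nu_{i-1}(dw)\,f_i(z|w)\,dz .
\]
The two sides of (\ref{eq:CFE}) are therefore the densities, with respect to $\nu_{i-1}(dw)\,dz$, of the two measures in (\ref{eq:FE}). So a Borel function solves (\ref{eq:FE}) if and only if it solves (\ref{eq:CFE}) for $\nu_{i-1}$-a.e.\ $w$.

Apply Proposition \ref{prop} with $q=p_i(x,z|w)$, $\alpha_w=\alpha_{i,w}$, and $g=f_i(z|w)$, replacing any infinite values of $g$ by zero. Let $h_i$ be the resulting function, extended by zero for $w\notin W$. This proves (i) and (v).

If $h'$ also solves (\ref{eq:FE}), then by Proposition \ref{prop} (ii), for $\nu_{i-1}$-a.e.\ $w$ there is $c(w)\in(0,\infty)$ with $h'(w,\cdot)=c(w)h_i(w,\cdot)$ a.e. By (\ref{eq:CFE}), $h_i(w,z)>0$ for $f_i(z|w)\,dz$-a.e.\ $z$. Thus
\[
c(w)=\int\frac{h'(w,z)}{h_i(w,z)}\,f_i(z|w)\,dz
\]
for these $w$. The right side is Borel in $w$, which proves (ii).

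The $y$-marginal of $\pi_i$ is $\nu_i$, by (\ref{eq:FE}). Its $(x,w)$-marginal is $1_{\{0<\hat h_i<\infty\}}\sigma_i$, which has mass one and so equals $\sigma_i$. Hence $\pi_i\in\mathcal A_i$. Moreover,
\[
\pi_i=\frac{h_i(w,z)\,p_i(x,z|w)}{\hat h_i(x,w)}\,D_{i-1}\,\mu_i(dx)\,dy=D_i\,\mu_i(dx)\,dy,
\]
because the factor $p_{i-1}$ cancels in the quotient. This proves (iii) and closes the induction.

Finally, $d\pi_i=ab\,dR_i$ with $a=1/\hat h_i(x,w)$ and $b=h_i(w,z)$. Each of these two functions has the same law under all members of $\mathcal A_i$. By Lemma \ref{lem:ent}, every $\pi\in\mathcal A_i$ with $H(\pi\parallel R_i)<\infty$ satisfies
\[
H(\pi\parallel R_i)=H(\pi\parallel\pi_i)+H(\pi_i\parallel R_i).
\]
Since $H(\pi\parallel\pi_i)>0$ unless $\pi=\pi_i$, (iv) follows.
\end{proof}

\end{document}
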